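# A short proof of Frehse's solvability and alternative theorems

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

In [5], Frehse studied mappings $T$ from a real reflexive Banach space $B$ into its dual $B^*$ which need not be coercive. A model set of hypotheses is the following:

**(0.1)** $\langle Tu-Tw,u-w\rangle\ge 0$ for all $u,w\in B$.

**(0.2)** $\langle Tu,u\rangle\ge c\|u\|^p-K\|Qu\|^p-K$ for all $u\in B$, where $c,K,p>0$ and $Q$ is a bounded linear projection onto a finite dimensional subspace $V$.

**(0.3)** $t\mapsto\langle T(u+tv),w\rangle$ is a polynomial for all $u,v,w\in B$.

For continuous $T$ he showed that $Tu=0$ has a solution if, in addition,

**(0.4)** $\displaystyle\liminf_{\|u\|\to\infty}\|u\|^{-1}\langle Tu,u\rangle\ge0$.

Without (0.4), and for $p>1$, his results show that the range $R(T)$ is a closed affine subspace of finite codimension. These statements are special cases of his main results [5, Theorems 2.1 and 2.2], which concern "regular", asymptotically monotone, semi-coercive mappings with "polynomial behaviour".

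In this paper we give a short proof of both general theorems. The proof in [5] starts from a lemma on vectors $v$ for which $\langle Tw,v\rangle$ is bounded above in $w$. It then constructs, by induction, infinitely many independent vectors orthogonal to $R(T)$, and it does so once for each theorem. We simplify this in three ways.

1. We obtain the lemma by adding two monotonicity inequalities, taken at $w$ and $-2w$, so that the one unknown term cancels. In [5] such a term has to be estimated, and this requires a separate hypothesis, "even polynomial behaviour". We need neither the estimate nor the hypothesis.
2. We split off the whole annihilator of $R(T)$ at the outset, which removes the induction.
3. We carry out the limiting argument only once. It yields a dichotomy from which both theorems follow in a few lines.

The proofs of the main results, Theorems 1.1 and 2.1, use only elementary functional analysis. They require polynomial behaviour only on lines through the origin.

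Several ingredients come from [5]: the variational inequalities on large balls of a complementary subspace, the normalization of their solutions, the dimension count, and the idea of proving the lemma through a homogeneity relation. All of them are worked out below. Normalizing unbounded approximate solutions is a standard device for semi-coercive problems; see Hess [7], Baiocchi, Gastaldi and Tomarelli [2], and Adly, Goeleven and Théra [1]. Splitting off a finite dimensional null space is familiar from linear Fredholm theory. Landesman–Lazer theorems and perturbations of polynomial operators are treated by Frehse [4] and Voldřich [8]. The only earlier proof of the two general theorems known to us is the one in [5].

## 1. The homogeneous case

Throughout, $B$ is a real reflexive Banach space. For $S\subset B^*$ we write $S^\perp$ for the space of all $v\in B$ annihilated by $S$. As in [5], a mapping $T:B\to B^*$ is called *regular* if for each $f\in B^*$ and each non-empty bounded closed convex set $M\subset B$ there is a $u\in M$ with
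$$\langle Tu-f,u-x\rangle\le0,\qquad x\in M.$$
We use the following conditions.

**(1.1)** *"Polynomial behaviour at the origin".* If $v\in B$ and $\limsup_{t\to+\infty}|\langle T(tv),v\rangle|<\infty$, then $\langle T(tv),v\rangle$ does not depend on $t\in\mathbf R$.

**(1.2)** *"Asymptotic monotonicity".* For each $w\in B$,
$$\liminf_{\|u\|\to\infty}\|u-w\|^{-1}\langle Tu-Tw,u-w\rangle\ge0 .$$

**(1.3)** *"Semi-coercivity".* There are a bounded linear mapping $Q$ of $B$ into a finite dimensional normed space $V$ and a constant $C>0$ such that
$$\|u\|\le C\|Qu\|+C\qquad\text{whenever }\langle Tu,u\rangle\le0 .$$

**Theorem 1.1.** *Let $T:B\to B^*$ be regular and satisfy (1.1)–(1.3). Then exactly one of the following statements is true.*

*(a) The equation $Tu=0$ has a solution.*

*(b) There is a $v\in B$ such that $\langle Tw,v\rangle=1$ for all $w\in B$.*

*If $T$ also satisfies (0.4), then (a) is true.*

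This contains [5, Theorem 2.1]. Indeed, (1.1) is the case $w=0$ of condition (2.1) there, (1.2) and (0.4) are its conditions (2.3) and (2.4), and (1.3) is its condition (2.5), except that our $Q$ need not be a projection. Condition (2.2) of [5] is not assumed.

The proof rests on two lemmas.

**Lemma 1.1.** *Let $T$ satisfy (1.1) and (1.2), and let $v\in B$. If the function $w\mapsto\langle Tw,v\rangle$ is bounded above on $B$, then it is constant.*

*Proof.* We may assume $v\ne0$. Put
$$h(w)=\langle Tw-T(0),v\rangle,\qquad D(t,w)=\langle T(tv)-Tw,\;tv-w\rangle .$$
The function $h$ is bounded above, and (1.2) gives
$$\liminf_{|t|\to\infty}|t|^{-1}D(t,w)\ge0,\qquad w\in B.\tag{1.4}$$
Since $D(t,0)=t\,h(tv)$, it follows that $h(tv)$ is also bounded below as $t\to+\infty$. By (1.1), $h(tv)=0$ for all $t\in\mathbf R$. Consequently
$$D(t,w)=-t\,h(w)-\langle T(tv),w\rangle+\langle Tw,w\rangle .$$
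The middle term is linear in $w$, so it cancels in the sum
$$2D(t,w)+D(t,-2w)=-t\,[\,2h(w)+h(-2w)\,]+2\langle Tw-T(-2w),w\rangle .$$
Divide by $|t|$ and let $t\to+\infty$ and $t\to-\infty$. By (1.4), the square bracket is both $\le0$ and $\ge0$. Thus $h(-2w)=-2h(w)$ for every $w$, and hence
$$h\big((-2)^kw\big)=(-2)^kh(w),\qquad k=1,2,\dots$$
As $h$ is bounded above, this forces $h(w)=0$. ∎

**Lemma 1.2.** *If $T$ satisfies (1.3), then $\dim\,(R(T)-T(0))^\perp\le\dim V$.*

*Proof.* We show that $Q$ is injective on this space. Let $v\in(R(T)-T(0))^\perp$ and $Qv=0$. Changing the sign of $v$ if necessary, we have
$$\langle T(tv),tv\rangle=t\langle T(0),v\rangle\le0,\qquad t>0 .$$
By (1.3), $t\|v\|\le C$ for all $t>0$, so $v=0$. ∎

*Proof of Theorem 1.1.* Clearly (b) excludes (a). It also excludes (0.4), since it gives $\|u\|^{-1}\langle Tu,u\rangle=-\|v\|^{-1}$ for $u=-tv$, $t>0$. It therefore suffices to assume that (a) fails and to prove (b).

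The space $N=R(T)^\perp$ is contained in $(R(T)-T(0))^\perp$, so it has finite dimension by Lemma 1.2. Choose a closed subspace $W$ with $B=W\oplus N$, and put
$$W_n=\{x\in W:\|x\|\le n\},\qquad n=1,2,\dots$$
By regularity, and because every value of $T$ annihilates $N$, there are $u_n\in W_n$ with
$$\langle Tu_n,u_n-x\rangle\le0,\qquad x\in W_n+N.\tag{1.5}$$
If $\|u_n\|<n$, then for each $y\in B$ we may take $x=u_n\pm\varepsilon y$ with small $\varepsilon>0$. This gives $Tu_n=0$, contrary to our assumption. Hence $\|u_n\|=n$ for all $n$. By reflexivity, a subsequence of $u_n/n$ converges weakly to some $z\in W$. All limits below are taken along this subsequence.

From (1.5) with $x=0$ and from (1.3) we get $n\le C\|Qu_n\|+C$. Since $V$ is finite dimensional, $Qu_n/n\to Qz$ in norm, and so $1\le C\|Qz\|$. Thus $z$ is a non-zero element of $W$, and therefore $z\notin N$.

Now fix $w\in B$. For large $n$ we have $w\in W_n+N$, and (1.5) yields
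$$-\langle Tw,u_n-w\rangle\ge\langle Tu_n-Tw,u_n-w\rangle .$$
Divide by $n$ and pass to the limit. Since $\|u_n-w\|/n\to1$, condition (1.2) gives
$$\langle Tw,z\rangle\le0,\qquad w\in B .$$
By Lemma 1.1, $\langle Tw,z\rangle$ equals a constant $\gamma$, and $\gamma\ne0$ because $z\notin N$. So (b) holds with $v=z/\gamma$. ∎

## 2. The inhomogeneous case

To treat the equation $Tu=f$ for all $f\in B^*$, we strengthen (1.3) as follows.

**(2.1)** *"Strict semi-coercivity".* There are a bounded linear mapping $Q$ of $B$ into a finite dimensional normed space $V$ and constants $C,\delta>0$ such that
$$\|u\|\le C\|Qu\|+C\qquad\text{whenever }\langle Tu,u\rangle\le\delta\|u\| .$$

For his alternative theorem Frehse imposes condition (2.5′) of [5]. It demands such an estimate for every real $\delta$, with $C$ depending on $\delta$. Hence the case $T(0)=0$ of the next result contains [5, Theorem 2.2].

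**Theorem 2.1.** *Let $T:B\to B^*$ be regular and satisfy (1.1), (1.2) and (2.1). Then, for $f\in B^*$, the equation $Tu=f$ has a solution if and only if*
$$f-T(0)\ \perp\ (R(T)-T(0))^\perp .\tag{2.2}$$
*In particular, $R(T)-T(0)$ is a closed linear subspace of $B^*$, and its codimension is*
$$\dim\,(R(T)-T(0))^\perp\le\dim V .$$

*Proof.* The necessity of (2.2) is immediate. For the converse we apply Theorem 1.1 to the mapping $u\mapsto Tu-f$, which is again regular and satisfies (1.1) and (1.2).

If $\langle Tu-f,u\rangle\le0$, then $\langle Tu,u\rangle\le\delta\|u\|$ or $\delta\|u\|<\langle f,u\rangle$. In both cases
$$\|u\|\le C\|Qu\|+\delta^{-1}|\langle f,u\rangle|+C .$$
So $T-f$ satisfies (1.3), with $u\mapsto(Qu,\langle f,u\rangle)\in V\times\mathbf R$ in place of $Q$.

If $Tu=f$ has no solution, Theorem 1.1 now provides a $v$ with $\langle Tw-f,v\rangle=1$ for all $w$. Then $v\in(R(T)-T(0))^\perp$ and $\langle f-T(0),v\rangle=-1$, so (2.2) fails.

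We have shown that $R(T)-T(0)$ is the annihilator in $B^*$ of $(R(T)-T(0))^\perp$. The last assertion thus follows from Lemma 1.2, applied to $T$ and $Q$. ∎

## 3. Applications

We finally derive the model case of the introduction and the finite dimensional theorems of [5]. For this we quote two classical results on variational inequalities, which were not used above.

**(A)** If $T:B\to B^*$ satisfies (0.1) and $t\mapsto\langle T(u+tv),w\rangle$ is continuous for all $u,v,w\in B$, then $T$ is regular (Browder [3], Hartman and Stampacchia [6]).

**(B)** Every continuous mapping $T:\mathbf R^n\to\mathbf R^n$ is regular (Hartman and Stampacchia [6]).

**Theorem 3.1.** *Let $T:B\to B^*$ satisfy (0.1)–(0.3), with any $p>0$. Then the conclusions of Theorem 2.1 hold. If $T$ also satisfies (0.4), then $Tu=0$ has a solution.*

**Theorem 3.2.** *Let $T:\mathbf R^n\to\mathbf R^n$ be continuous and satisfy (1.1) and (1.2). Then $R(T)$ is an affine subspace of $\mathbf R^n$. It contains $0$ if $T$ also satisfies (0.4).*

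*Proof of Theorems 3.1 and 3.2.* Since (2.1) implies (1.3), it suffices to verify the hypotheses of Theorem 2.1. For Theorem 3.2, use (B) and take $Q$ to be the identity and $C=\delta=1$.

In Theorem 3.1, regularity follows from (A), condition (1.1) from (0.3), and condition (1.2) from (0.1). To check (2.1), choose $r>0$ with $cr^p>2K+1$. Suppose that $\|u\|>r\|Qu\|+r$, and put $x=ru/\|u\|$. Then $\|x\|=r$, $\|Qx\|<1$, and $u-x$ is a positive multiple of $x$. By (0.1) and (0.2),
$$\langle Tu,x\rangle\ge\langle Tx,x\rangle\ge cr^p-2K>1,$$
that is, $\langle Tu,u\rangle>\|u\|/r$. Thus (2.1) holds with $C=r$ and $\delta=1/r$. ∎

The results on elliptic systems in [5, Section 3] are deduced there from the two abstract theorems, so Theorems 1.1 and 2.1 may be used in their place.

*Example.* One cannot allow $\delta=0$ in Theorem 2.1. Let $B=\ell^2$ and $T(u_k)_{k\ge1}=(u_k/k)_{k\ge1}$. This mapping is regular by (A), and it satisfies (1.1), (1.2), and (1.3) with $Q=0$. Its range is dense but does not contain $(1/k)_{k\ge1}$, so it is not closed.
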